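# A SHORT PROOF OF EXISTENCE AND DIRECTIONAL DIFFERENTIABILITY IN A SIGNORINI DOMAIN OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

*Subject classification: 49Q10, 49J40, 49K40.*

## 1. Introduction

This paper concerns the design problem of Neittaanmäki, Sokolowski and Zolesio [11]. The state solves the Poisson equation in a plane domain, one side of which is a Lipschitz graph $\Gamma(v)$ carrying Signorini conditions. The cost $I_\phi(v)$ is the flux through $\Gamma(v)$ with weight $\phi$. The cost $J(v)$ is the largest such flux as $\phi$ ranges over a weakly compact set in $H^2$.

The main result of [11] is that optimal designs exist and that both costs have explicit directional derivatives at every admissible design (Lemmas 3.1, 3.2, 4.1 and 4.2 there). We give a short direct proof under the same hypotheses: uniformly Lipschitz graphs, Lipschitz directions, and a load with $f,\partial_1f\in L^2$. Nothing is assumed about the contact set.

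The derivative formula in [11] needs three corrections, and we prove the corrected formula.

- The sign condition on the contact set must hold quasi-everywhere. With "almost everywhere" the formula can fail (Example 5.1).
- The motion of the weight $\phi$ contributes an additional term (Example 5.2).
- The diagonal entries of the matrix $A$ must be those that follow from its definition in [11, (4.21)].

The proof in [11] rests on the sensitivity theory of Mignot [10] and Sokolowski, on a theorem about derivatives of maxima, and on a convergence theorem of Hlaváček and Nečas [8]. The other treatments of such derivatives known to us combine an abstract differentiability theorem with a separate proof that the constraint set is polyhedric. The abstract theorem may concern projections (Mignot [10], Haraux [6], Sokolowski and Zolesio [12]), monotone operators (Heinemann and Sturm [7]), or second-order epi-derivatives (Christof and Wachsmuth [3], Jacob de Cordemoy [9]).

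We use none of these theorems. Since the cost is the flux, we differentiate the state and the flux together. A single identity, (4.12), gives the Lipschitz bound and both orthogonality relations in the limit. The sign of the limiting flux is then read off from $\psi=\psi^+-\psi^-$. No recovery sequence is constructed, and the varying operator needs no separate treatment. For existence, weak convergence of the states suffices. Capacity appears only in Lemma 4.3, which rewrites the cone of the limit problem pointwise.

The ingredients have antecedents. Splitting into positive and negative parts is the idea behind the proofs of polyhedricity in [6, 10]; see also Wachsmuth [13]. Here it is applied directly to the limiting flux. Weak limits of difference quotients are used in [3, 7] and, for complementarity systems, by De los Reyes and Meyer [5]. The passage from weak to strong convergence is as in [3]. The change of variables is that of [11], the use of uniformly bounded extensions goes back to Chenais [2], and the argument for the maximum is Danskin's [4].

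## 2. Notation

Fix constants $0<\alpha\le C_2\le\beta<d$ and $C_1>0$. The admissible designs form the nonempty convex set

$$U_{ad}=\Big\{v\in C^{0,1}([0,1]) \;\Big|\; \alpha\le v\le\beta,\ |v'|\le C_1 \text{ a.e.},\ \int_0^1v\,ds=C_2\Big\}.$$

For any Lipschitz function $v$ on $[0,1]$ with $0<v<d$, put

$$\Omega(v)=\{0<x_1<v(x_2),\ 0<x_2<1\},\qquad \Gamma(v)=\{x_1=v(x_2),\ 0<x_2<1\},$$

and $\Gamma_1(v)=\partial\Omega(v)\setminus\Gamma(v)$. Define

$$V(v)=\{\varphi\in H^1(\Omega(v))\mid \varphi=0\text{ on }\Gamma_1(v)\},\qquad K(v)=\{\varphi\in V(v)\mid\varphi\ge0\text{ on }\Gamma(v)\}.$$

The norm of $V(v)$ is $\|\varphi\|=\|\nabla\varphi\|_{L^2}$. Poincaré's inequality gives $\|\varphi\|_{L^2}\le d\,\|\varphi\|$. For $\xi\in V(v)^*$, we write $\xi\ge0$ if $\xi$ is nonnegative on $K(v)$. Recall that the maps $\varphi\mapsto\varphi^\pm=\max(\pm\varphi,0)$ are continuous in $H^1$ and commute with the trace.

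### 2.1. The state problem

Let $f,\partial_1f\in L^2(\mathbb R^2)$. The state $y(v)$ is the unique minimizer of $\int_{\Omega(v)}(\frac12|\nabla y|^2-fy)\,dx$ over $K(v)$. Its flux $\mu(v)\in V(v)^*$ is

$$\langle\mu(v),\varphi\rangle=\int_{\Omega(v)}\big(\nabla y(v)\cdot\nabla\varphi-f\varphi\big)\,dx .\tag{2.1}$$

By Green's formula this is the weak form of $\int_{\Gamma(v)}\varphi\,\partial_ny(v)\,d\Gamma$. Since $K(v)$ is a convex cone, the variational inequality that characterizes $y(v)$ is equivalent to

$$y(v)\in K(v),\qquad \mu(v)\ge0,\qquad\langle\mu(v),y(v)\rangle=0.\tag{2.2}$$

### 2.2. The cost functionals

Let $D=(0,d)\times(0,1)$, and let $M$ be a nonempty weakly compact subset of $H^2(D)\cap H^1_0(D)$. This covers the set used in [11], which consists of the nonnegative weights of $H^2$ norm at most one, with $d=2$. Put

$$I_\phi(v)=\langle\mu(v),\phi\rangle,\qquad J(v)=\max_{\phi\in M}I_\phi(v),\qquad M^*(v)=\{\phi\in M\mid I_\phi(v)=J(v)\}.$$

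The maximum is attained because $I_\phi(v)$ is linear and continuous in $\phi$.

## 3. The optimization problems

Problem $(P_\phi)$ asks for a minimizer of $I_\phi$ on $U_{ad}$, and problem $(P)$ for a minimizer of $J$ on $U_{ad}$.

### 3.1. Existence of optimal designs

**Theorem 3.1.** *Problem $(P_\phi)$ has a solution for each $\phi\in M$, and so does problem $(P)$.*

*Proof.* By the Arzelà–Ascoli theorem, $U_{ad}$ is compact for uniform convergence. It suffices to show that each $I_\phi$ is continuous on it, for then the supremum $J$ is lower semicontinuous.

Let $R=(0,2d)\times(0,1)$. Extend $\varphi\in K(v)$ to $R$ by the value $|\varphi(2v(x_2)-x_1,x_2)|$ where $v(x_2)<x_1<2v(x_2)$, and by zero beyond. The traces match, so the extension lies in $H_0^1(R)$. It is nonnegative outside $\Omega(v)$, and its norm is at most $C\|\varphi\|$, uniformly in $v\in U_{ad}$.

Let $v_n\to v$ uniformly in $U_{ad}$, and let $z_n$ be the extension of $y(v_n)$. The last relation in (2.2) gives $\|y(v_n)\|\le d\|f\|_{L^2}$. So, along a subsequence, $z_n\to z$ weakly in $H^1_0(R)$, strongly in $L^2$ and almost everywhere. Then $z\ge0$ a.e. outside $\Omega(v)$, so $z$ restricts to an element of $K(v)$.

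Define $\lambda$ by (2.1) with $z$ in place of $y(v)$. Since $1_{\Omega(v_n)}\to1_{\Omega(v)}$ a.e., we have $1_{\Omega(v_n)}\nabla z_n\rightharpoonup1_{\Omega(v)}\nabla z$ in $L^2$. Hence

$$\langle\mu(v_n),\varphi\rangle\to\langle\lambda,\varphi\rangle\quad(\varphi\in H^1_0(R)),\qquad \langle\lambda,z\rangle\le\liminf\,\langle\mu(v_n),z_n\rangle=0.\tag{3.1}$$

Let $\varphi\in K(v)$. The extension of $\varphi^+$ restricts to an element of every $K(v_n)$, so $\langle\lambda,\varphi^+\rangle\ge0$. If $\eta\in C_c^\infty(\Omega(v))$, then $\pm\eta\in K(v_n)$ for large $n$, so $\langle\lambda,\eta\rangle=0$. As $\varphi^-\in H_0^1(\Omega(v))$, it follows that $\langle\lambda,\varphi^-\rangle=0$. Thus $\lambda\ge0$.

Together with (3.1), this shows that $z$ satisfies (2.2). Therefore $\lambda=\mu(v)$, whatever the subsequence. Taking $\varphi=\phi$, extended by zero, in (3.1) gives $I_\phi(v_n)\to I_\phi(v)$. $\square$

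## 4. Optimality conditions

### 4.1. Directional derivatives of the costs

Fix $v\in U_{ad}$ and $k\in C^{0,1}([0,1])$, and write $\Omega,\Gamma,V,K,y,\mu$ for the objects attached to $v$. For small $t>0$ put $v_t=v+tk$. The derivative $dI_\phi(v;k)$ is the limit of $(I_\phi(v_t)-I_\phi(v))/t$ as $t\downarrow0$, and $dJ(v;k)$ is defined in the same way. Set

$$q=\frac{k(x_2)}{v(x_2)},\qquad T_t(x)=\big((1+tq)x_1,\;x_2\big),\qquad A=\begin{pmatrix}-q&-x_1q'\\-x_1q'&q\end{pmatrix},\tag{4.1}$$

and define $b\in V^*$ by

$$\langle b,\varphi\rangle=\int_\Omega\big\{A\nabla y\cdot\nabla\varphi-q\,(f+x_1\partial_1f)\,\varphi\big\}\,dx.\tag{4.2}$$

Finally, let

$$N=\{\xi\in V^*\mid\xi\ge0,\ \langle\xi,y\rangle=0\},\qquad S=\{\psi\in V\mid\langle\mu,\psi\rangle=0,\ \langle\xi,\psi\rangle\ge0\ \text{ for all }\xi\in N\}.\tag{4.3}$$

The last condition says that $\psi\ge0$ on the contact set; see Lemma 4.3.

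A functional that is nonnegative on the convex cone $K-\mathbb R_+y$ belongs to $N$. By the Hahn–Banach theorem, $S$ therefore lies in the closure of this cone. That is,

$$\text{each }\psi\in S\text{ is a limit in }V\text{ of functions }\psi_n\text{ with }\psi_n\ge-c_ny\text{ on }\Gamma,\quad c_n\ge0.\tag{4.4}$$

**Theorem 4.1.** *The variational inequality*

$$w\in S,\qquad\int_\Omega\nabla w\cdot\nabla(\psi-w)\,dx+\langle b,\psi-w\rangle\ge0\quad\text{for all }\psi\in S\tag{4.5}$$

*has a unique solution $w$, and $y(v_t)\circ T_t=y+tw+o(t)$ in $H^1(\Omega)$. For every $\phi\in M$,*

$$dI_\phi(v;k)=\int_\Omega\nabla w\cdot\nabla\phi\,dx+\langle b,\phi\rangle+\langle\mu,x_1q\,\partial_1\phi\rangle.\tag{4.6}$$

*Moreover, if $t\downarrow0$ along a sequence and $\phi_t\in M$ converges weakly in $H^2(D)$ to $\phi$, then*

$$I_{\phi_t}(v_t)-I_{\phi_t}(v)=t\,dI_\phi(v;k)+o(t).\tag{4.7}$$

*Proof.* **Step 1. Change of variables.** The map $T_t$ is bi-Lipschitz from $\Omega$ onto $\Omega(v_t)$, and composition with it carries $K(v_t)$ onto $K$. Put $y_t=y(v_t)\circ T_t$. Then (2.2) becomes

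$$y_t\in K,\qquad\mu_t\ge0,\qquad\langle\mu_t,y_t\rangle=0,\tag{4.8}$$

where $\langle\mu_t,\varphi\rangle=\int_\Omega(A_t\nabla y_t\cdot\nabla\varphi-f_t\varphi)\,dx$, with $f_t=(1+tq)\,f\circ T_t$ and

$$A_t=(\det DT_t)\,DT_t^{-1}DT_t^{-\top}=\begin{pmatrix}\dfrac{1+(tx_1q')^2}{1+tq}&-tx_1q'\\[2mm]-tx_1q'&1+tq\end{pmatrix}=I+tA+O(t^2)\quad\text{in }L^\infty.$$

For small $s$, composition with $T_s$ is uniformly bounded from $L^2(D)$ to $L^2(\Omega)$ and from $H^1(D)$ to $H^1(\Omega)$. By density of continuous functions, $h\circ T_s\to h$ in $L^2(\Omega)$ as $s\to0$, for each $h\in L^2(D)$. If $g,\partial_1g\in L^2(D)$, then

$$\frac{g\circ T_t-g}{t}=x_1q\int_0^1(\partial_1g)\circ T_{st}\,ds.\tag{4.9}$$

In particular, $(f_t-f)/t\to q(f+x_1\partial_1f)$ in $L^2(\Omega)$.

Put $w_t=(y_t-y)/t$ and $\nu_t=(\mu_t-\mu)/t$. Then

$$\langle\nu_t,\varphi\rangle=\int_\Omega\Big\{A_t\nabla w_t\cdot\nabla\varphi+\frac{A_t-I}{t}\nabla y\cdot\nabla\varphi-\frac{f_t-f}{t}\varphi\Big\}dx.\tag{4.10}$$

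With $L:V\to V^*$ denoting the Riesz isometry, this gives

$$\nu_t=Lw_t+b+e_t,\qquad\|e_t\|_{V^*}\le o(1)\,(1+\|w_t\|).\tag{4.11}$$

**Step 2. The basic identity.** Expanding $\langle\mu+t\nu_t,\,y+tw_t\rangle=0$ gives

$$\langle\mu,w_t\rangle+\langle\nu_t,y\rangle=-t\,\langle\nu_t,w_t\rangle.\tag{4.12}$$

The terms on the left equal $\langle\mu,y_t\rangle/t$ and $\langle\mu_t,y\rangle/t$, so both are nonnegative. Hence $\langle\nu_t,w_t\rangle\le0$, that is,

$$\|w_t\|^2\le-\langle b+e_t,w_t\rangle.\tag{4.13}$$

By (4.11), it follows that $w_t$ and $\nu_t$ are bounded and that $e_t\to0$. So both terms on the left of (4.12) tend to zero.

Take any sequence $t\downarrow0$ along which $w_t\rightharpoonup w$. Then $\nu_t\rightharpoonup\nu:=Lw+b$, and

$$\langle\mu,w\rangle=\langle\nu,y\rangle=0.$$

For $\xi\in N$ we have $\langle\xi,w_t\rangle=\langle\xi,y_t\rangle/t\ge0$. Thus $w\in S$.

**Step 3. The limit problem.** Observe that

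$$\varphi\in K,\ \ \langle\mu,\varphi\rangle=0\quad\Longrightarrow\quad\langle\nu,\varphi\rangle=\lim\,\langle\mu_t,\varphi\rangle/t\ge0.\tag{4.14}$$

Let $\psi\in S$, and take $\psi_n$ as in (4.4). The functions $\psi_n^-$ and $c_ny-\psi_n^-$ belong to $K$, and both $\mu$ and $\nu$ vanish at their sum. Since $\mu\ge0$, it vanishes at each of them. By (4.14), so does $\nu$.

Letting $n\to\infty$, we find $\langle\mu,\psi^-\rangle=\langle\nu,\psi^-\rangle=0$. Consequently $\langle\mu,\psi^+\rangle=0$, and (4.14) yields

$$\langle\nu,\psi\rangle=\langle\nu,\psi^+\rangle\ge0\qquad\text{for all }\psi\in S.$$

In particular $\langle\nu,w\rangle\ge0$. By (4.13) and weak lower semicontinuity,

$$\|w\|^2\le\limsup\|w_t\|^2\le-\langle b,w\rangle=\|w\|^2-\langle\nu,w\rangle\le\|w\|^2 .$$

Therefore $w_t\to w$ strongly and $\langle\nu,w\rangle=0$, so $w$ solves (4.5). Testing two solutions of (4.5) against each other shows that they coincide. Hence $w_t\to w$ and $\nu_t\to\nu$ strongly as $t\downarrow0$, without passing to a sequence.

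**Step 4. The cost.** Put $r_t=(\phi_t\circ T_t-\phi_t)/t\in V$. Since $I_{\phi_t}(v_t)=\langle\mu_t,\phi_t\circ T_t\rangle$,

$$\frac{I_{\phi_t}(v_t)-I_{\phi_t}(v)}{t}=\langle\nu_t,\phi_t\rangle+\langle\mu_t,r_t\rangle.$$

The functions $\partial_1\phi_t$ are bounded in $H^1(D)$ and, by Rellich's theorem, converge to $\partial_1\phi$ in $L^2(D)$. By (4.9), $r_t$ is bounded in $V$ and converges in $L^2$ to $x_1q\,\partial_1\phi$. It therefore converges weakly in $V$.

Since $\nu_t\to\nu$ and $\mu_t\to\mu$ strongly, the quotient tends to $\langle\nu,\phi\rangle+\langle\mu,x_1q\,\partial_1\phi\rangle$. The choice $\phi_t=\phi$ gives (4.6), and the general case gives (4.7). $\square$

**Theorem 4.2.** *For every $v\in U_{ad}$ and $k\in C^{0,1}([0,1])$,*

$$dJ(v;k)=\max\{dI_\phi(v;k)\mid\phi\in M^*(v)\}.\tag{4.15}$$

*In particular, a solution $\hat v$ of $(P)$ satisfies $\max_{\phi\in M^*(\hat v)}dI_\phi(\hat v;v-\hat v)\ge0$ for all $v\in U_{ad}$.*

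*Proof.* For $\phi\in M^*(v)$ we have $J(v_t)-J(v)\ge I_\phi(v_t)-I_\phi(v)$. So the lower limit of $(J(v_t)-J(v))/t$ is at least $dI_\phi(v;k)$.

Now choose a sequence $t\downarrow0$ that realizes the upper limit, and pick $\phi_t\in M^*(v_t)$. Along a subsequence, $\phi_t\rightharpoonup\phi\in M$. By (4.7), every $\chi\in M$ satisfies

$$I_\chi(v)=\lim I_\chi(v_t)\le\lim I_{\phi_t}(v_t)=I_\phi(v),$$

so $\phi\in M^*(v)$. Again by (4.7),

$$J(v_t)-J(v)\le I_{\phi_t}(v_t)-I_{\phi_t}(v)=t\,dI_\phi(v;k)+o(t).$$

This proves (4.15). The last assertion follows because $U_{ad}$ is convex. $\square$

### 4.2. The cone in pointwise form

It remains to match (4.3) with the cone of [11]. We take quasi-continuous representatives, and "q.e." means outside a set of zero $H^1$ capacity. We use three standard facts from [1, Section 6.4], applied in $H_0^1(\Omega(2v))$ after reflection across $\Gamma$.

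1. A function $\varphi\in V$ belongs to $K$ if and only if $\varphi\ge0$ q.e. on $\Gamma$.
2. A sequence that converges in $V$ has a subsequence that converges q.e. on $\Gamma$.
3. Each $\xi\ge0$ is integration against a positive measure on $\Gamma$ that vanishes on sets of zero capacity.

**Lemma 4.3.** *Let $Z=\{x\in\Gamma\mid y(x)=0\}$. Then*

$$S=\Big\{\psi\in V\;\Big|\;\int_Z\psi\,d\mu=0,\quad\psi\ge0\text{ q.e. on }Z\Big\}.$$

*Proof.* Each $\xi\in N$, including $\mu$, is carried by $Z$, since $y\ge0$ and $\int y\,d\xi=0$. So the set on the right is contained in $S$. Conversely, let $\psi\in S$. The functions $\psi_n$ in (4.4) are nonnegative q.e. on $Z$, and by fact 2 so is $\psi$. $\square$

This is the cone [11, (4.4)] with "q.e." in place of "a.e.". The two readings agree, for instance, when $Z$ is a finite union of arcs and points.

**Remark 4.4.** The adjoint form of the derivative follows at once. Let $W=S\cap(-S)$, the space of functions in $V$ that vanish q.e. on $Z$. Let $p_\phi$ be the orthogonal projection of $\phi|_\Omega$ onto $W$. Suppose that $w\in W$, as is the case for every $k$ when $S$ is a subspace. Since $\nu$ vanishes on $W$ and $w\perp\phi-p_\phi$,

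$$dI_\phi(v;k)=\langle b,\phi-p_\phi\rangle+\langle\mu,x_1q\,\partial_1\phi\rangle .$$

Lemma 4.3 of [11] also states, without proof, that $I_\phi$ is differentiable on a dense set of designs. We neither use nor prove that statement.

## 5. Examples

The following examples show that the first two corrections listed in Section 1 are necessary. In both, $C_2=1$, $v\equiv1$, and $f$ is a smooth compactly supported extension of $-\Delta y$.

**Example 5.1.** Let $\rho\ge0$ be a smooth function on $[0,1]$ whose zero set is the middle-thirds Cantor set. Take

$$y=x_1(2-x_1)\rho(x_2),\qquad k\equiv-1.$$

Then $\mu=0$, so $y$ is the state. The set $Z$ has zero length and positive capacity. With "a.e." the cone would be all of $V$, and the solution $w_0$ of (4.5) would satisfy $Lw_0+b=0$. Formula (4.6) would then give the value $0$ for every $\phi$.

Integration by parts shows that $u=w_0+x_1\partial_1y$ is harmonic, vanishes on $\Gamma_1(v)$, and satisfies $\partial_nu=-2\rho$ on $\Gamma$. By the maximum principle and Hopf's lemma, $w_0=u<0$ on $\Gamma$. Hence $w_0\notin S$.

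For the true solution $w$, the measure $\nu=Lw+b=\lim\mu_t/t\ge0$ is therefore nonzero. So in fact $dI_\phi(v;k)=\langle\nu,\phi\rangle>0$ for every $\phi\in M$ that is positive on $\Gamma$.

**Example 5.2.** Let $y=x_1(x_1-1)\sin\pi x_2$. Then $y=0$ and $\partial_ny=\sin\pi x_2$ on $\Gamma$, so $y$ is the state. The last term of (4.6) equals

$$\int_0^1k(s)\,\partial_1\phi(1,s)\,\sin\pi s\,ds ,$$

which is nonzero in general. This term is absent from [11, (4.2)]. For any design, it vanishes when $\phi$ is independent of $x_1$ near $\Gamma$.

## References

[1] J.F. Bonnans, A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] D. Chenais: "On the existence of a solution in a domain identification problem", J. Math. Anal. Appl. 52 (1975), 189–219.

[3] C. Christof, G. Wachsmuth: "Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators", arXiv:1711.02720.

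[4] J.M. Danskin: "The theory of max-min, with applications", SIAM J. Appl. Math. 14 (1966), 641–664.

[5] J.C. De los Reyes, C. Meyer: "Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the 2nd kind", arXiv:1404.4787.

[6] A. Haraux: "How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities", J. Math. Soc. Japan 29 (1977), 615–631.

[7] C. Heinemann, K. Sturm: "Shape optimisation for a class of semilinear variational inequalities with applications to damage models", arXiv:1601.04136.

[8] I. Hlaváček, J. Nečas: "Optimization of the domain in elliptic unilateral boundary value problems by finite element method", RAIRO Anal. Numér. 16 (1982), 351–373.

[9] A. Jacob de Cordemoy: "Shape optimization for contact problem involving Signorini unilateral conditions", arXiv:2410.12315.

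[10] F. Mignot: "Contrôle dans les inéquations variationelles elliptiques", J. Funct. Anal. 22 (1976), 130–185.

[11] P. Neittaanmäki, J. Sokolowski, J.P. Zolesio: "Optimization of the domain in elliptic variational inequalities", Appl. Math. Optim. 18 (1988), 85–98. Numbering and corrections refer to the text available to us, which may differ from the journal printing.

[12] J. Sokolowski, J.P. Zolesio: *Introduction to Shape Optimization: Shape Sensitivity Analysis*, Springer, Berlin, 1992.

[13] G. Wachsmuth: "A guided tour of polyhedric sets: basic properties, new results on intersections and applications", J. Convex Anal. 26 (2019), 153–188.
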